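\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\corr}{corr}

\title{Best Constants Relating Reconstruction Error to Shrinkages in Pair-wise Distances under PCA: The Simplex Is the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ibraheem showed that truncated PCA shrinks the distance between two points by at most the sum of their reconstruction errors. I determine how much shrinkage a given reconstruction error can cause in a whole data set. For $N$ points and $m$ retained components, there are three results. 1). For $m\le N/2$, I find the exact maxima of the total shrinkage and of the total squared shrinkage, for every value of the spectral gap. The only maximizer is a regular simplex, stretched along the retained directions, of which $N-m$ vertices are projected to one point. 2). For every $m$, I find the best constants to within an additive $2$. 3). Across truncation levels in dimension $n$, the infimum of the correlation with the reconstruction error is exactly $1/n$ for the total shrinkage, and has order $n^{-1/6}$ for the total squared shrinkage.
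\end{abstract}

\section{Introduction: A review of PCA and of shrinkage bounds}

I begin with the notation and the known bounds. Let $x_1,\dots,x_N\in\mathbb R^n$ have mean $\bar x$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the scatter matrix
\[
\sum_{i=1}^N(x_i-\bar x)(x_i-\bar x)^t,
\]
which is $N$ times the covariance matrix. In a corresponding orthonormal eigenbasis, write $x_i-\bar x=(y_i,z_i)$ with $y_i\in\mathbb R^m$. Ties between eigenvalues may be broken arbitrarily. Truncated PCA keeps $y_i$ and discards $z_i$. The reconstruction error of $x_i$ is $r_i=|z_i|$, and the total squared error is
\[
R=\sum_i r_i^2=\sum_{l>m}\lambda_l .
\]
The shrinkage of a pair, the total shrinkage and the total squared shrinkage are
\[
d_{ij}=|x_i-x_j|-|y_i-y_j|,\qquad M=\sum_{i<j}d_{ij},\qquad S=\sum_{i<j}d_{ij}^2 .
\]
In multidimensional scaling, $S$ is called the raw stress.

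The main theorem of Ibraheem \cite[Theorem 3]{ibr}, with each projected point identified with its reconstruction, is
\begin{equation}\label{source}
d_{ij}\le r_i+r_j .
\end{equation}
It gives $M\le(N-1)\sum_i r_i$ and $S\le2(N-1)R$. The best general bounds in terms of $R$ that I know come from the classical identity
\[
\sum_{i<j}\big(|x_i-x_j|^2-|y_i-y_j|^2\big)=NR;
\]
see \cite{gower} and \cite[Section 14.4]{mkb}. Each summand is at least $d_{ij}^2$, so, using Cauchy--Schwarz for $M$,
\begin{equation}\label{classical}
S\le NR,\qquad M\le N\sqrt{(N-1)R/2}.
\end{equation}
The more recent analyses \cite{sonthalia,deng} decompose the error that classical scaling makes in the \emph{squared} distances, which is a different quantity.

Both (\ref{source}) and (\ref{classical}) hold for every orthogonal projection. They make no use of the fact that PCA keeps the largest eigenvalues. Using that fact, I replace (\ref{classical}) by optimal inequalities. Throughout, put
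\[
K=N-m .
\]
For $1\le m\le N/2$, the simplest case of Theorem \ref{main} reads
\begin{align*}
S&\le\left(K+m\,\frac{\sqrt{2K}-\sqrt{K+1}}{\sqrt{2K}+\sqrt{K+1}}\right)R,\\
M&\le\left(K+m\,\frac{\sqrt{2K}}{\sqrt{2K}+\sqrt{K+1}}\right)\sqrt{\frac{(K-1)R}{2}} .
\end{align*}
The first constant is below $N-0.828m$. The relative gain over (\ref{classical}) has order $m/N$, and nothing more can be gained, because both bounds are attained.

\section{Retained versus discarded coordinates: two theorems and their proofs}

This section contains the two tools. The first says that each point must lie far, in total, from the others in the retained coordinates. The second turns this into a bound on weighted differences of the discarded coordinates.

Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. Let $\one$ be the all-ones vector and $\one_C$ the indicator vector of a set $C$. Fix an orthogonal projection $P$ on $\mathbb R^N$ of rank $m$, with $P\one=0$ and $1\le m\le N-2$. Put
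\[
u_{ij}=\frac{|P(e_i-e_j)|}{\sqrt2}\in[0,1],\qquad
u_0=\sqrt{\frac{K+1}{2K}},\qquad \phi(u)=\frac u{1+u}.
\]
For a set $C$ of $K$ indices, let $P_C$ be the orthogonal projection onto the vectors that are orthogonal to $\one$ and constant on $C$. It also has rank $m$.

\begin{theorem}\label{point}
Fix an index $i$.

(a) If $h$ is concave and nondecreasing on $[0,\infty)$ and $h(0)=0$, then
$\sum_jh(u_{ij}^2)\ge m\,h(1/2)$.

(b) If $m\le N/2$, then
\begin{equation}\label{row}
\sum_j\phi\big(\min(u_{ij},u_0)\big)\ge m\,\phi(u_0),
\end{equation}
and equality implies $P=P_C$ for some $C$.
\end{theorem}

\begin{proof}
Write $w_j=P(e_j-e_i)/\sqrt2$ and $u_j=|w_j|=u_{ij}$.

(a) Since $P\one=0$,
\[
\sum_jw_jw_j^t=\tfrac12P(I+Ne_ie_i^t)P\succeq\tfrac12P .
\]
So the Gram matrix of the $w_j$ has $m$ eigenvalues that are at least $1/2$. Its diagonal $(u_j^2)$ is the image of its list of eigenvalues under a doubly stochastic matrix, as in Schur's majorization theorem. Jensen's inequality gives (a).

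(b) Let $A$ consist of $m$ indices $j\ne i$ with the largest $u_j$, and let $C$ be its complement. Put
\[
\rho=\max_{j\in C}u_j,\qquad \ell=\sum_{j\in C}u_j,\qquad
c=\frac1K\sum_{j\in C}w_j,\qquad g_j=e_j-\frac{\one_C}{K}.
\]
Then $|c|\le\ell/K$, and $w_j-c=Pg_j/\sqrt2$ for every $j$. If $\rho\ge u_0$, at least $m+1$ terms in (\ref{row}) equal $\phi(u_0)$, and the inequality is strict. Assume therefore that $\rho<u_0$. The plan is to show that the terms from $C$ make up for any deficit in the terms from $A$.

The vectors $g_j$ with $j\in A$ span the range of $P_C$. Their $m\times m$ Gram matrix has entries $\delta_{jj'}+1/K$, so its largest eigenvalue is $N/K\le2$. Also, $\sum_{j\in C}g_jg_j^t$ is the orthogonal projection onto the vectors supported on $C$ with sum zero. Hence
\begin{equation}\label{frames}
\sum_{j\in A}g_jg_j^t\preceq2P_C,\qquad
\sum_{j\in C}g_jg_j^t=I-P_C-\frac{\one\one^t}N .
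\end{equation}
As $P$ and $P_C$ have equal rank, the second formula gives
\begin{equation}\label{angle}
\tr\big((I-P)P_C\big)=\tr\big(P(I-P_C)\big)
=2\sum_{j\in C}|w_j-c|^2\le2\sum_{j\in C}u_j^2\le2\rho\ell .
\end{equation}
For $j\in A$ we have $|g_j|^2=2u_0^2$, and so
\[
u_0^2-|w_j-c|^2=\tfrac12|(I-P)g_j|^2\ge0 .
\]
By (\ref{frames}) and (\ref{angle}), these numbers sum to at most $2\rho\ell$. Since $Pc=c$, (\ref{frames}) also gives $\sum_{j\in A}\langle w_j-c,c\rangle^2\le|c|^2$. Thus
\[
\sum_{j\in A}|\langle w_j-c,c\rangle|\le\sqrt m\,|c|\le\ell/\sqrt K .
\]
Using $u_j^2\ge|w_j-c|^2-2|\langle w_j-c,c\rangle|$, we obtain
\begin{equation}\label{deficit}
\sum_{j\in A}\max(u_0^2-u_j^2,\,0)\le2\ell\,(\rho+K^{-1/2}).
\end{equation}

Every $j\in A$ has $u_j\ge\rho$. If also $u_j<u_0$, then
\[
\phi(u_0)-\phi(u_j)=\frac{u_0^2-u_j^2}{(u_0+u_j)(1+u_0)(1+u_j)}
\le\frac{u_0^2-u_j^2}{(u_0+\rho)(1+u_0)(1+\rho)} .
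\]
On the other hand, $\sum_{j\in C}\phi(u_j)\ge\ell/(1+\rho)$. By (\ref{deficit}), the left side of (\ref{row}) minus the right side is at least
\[
\frac{\ell}{1+\rho}\left[1-\frac{2\rho+2K^{-1/2}}{(u_0+\rho)(1+u_0)}\right].
\]
The bracket is positive, because $K\ge2$ and
\[
(u_0+\rho)(1+u_0)-2\rho=2u_0^2+(u_0-\rho)(1-u_0)\ge1+\frac1K>\frac2{\sqrt K}.
\]
This proves (\ref{row}). Equality forces $\ell=0$, and then (\ref{angle}) gives $P=P_C$.
\end{proof}

The second theorem concerns two weights. For a parameter $\gamma\ge1$ and for $0\le u\le1$, define $D(u)=\sqrt{1+(\gamma-1)u^2}$ and
\begin{equation}\label{weights}
k_1(u)=\frac1{D(u)+\sqrt\gamma\,u},\qquad
k_2(u)=(1-u^2)k_1(u)^2=\frac{D(u)-\sqrt\gamma\,u}{D(u)+\sqrt\gamma\,u}.
\end{equation}
Both are strictly decreasing and equal $1$ at $u=0$.

I use standard facts about Bernstein functions, that is, continuous functions $h:[0,\infty)\to[0,\infty)$ with completely monotone derivative on $(0,\infty)$. They are concave and nondecreasing, and they are closed under sums and compositions \cite[Chapter 3]{ssv}. If $h(0)=0$, Schoenberg's theorem \cite{schoenberg} gives
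\begin{equation}\label{negative}
\sum_{i,j}\alpha_i\alpha_j\,h(|w_i-w_j|^2)\le0
\end{equation}
for all Euclidean vectors $w_i$ and all real $\alpha_i$ with $\sum_i\alpha_i=0$. A scalar inequality related to the next theorem, with $h$ linear, appears in \cite[Lemma 3]{ek}.

\begin{theorem}\label{kernel}
Let $p\in\{1,2\}$, and let $z_1,\dots,z_N$ be any Euclidean vectors with sum zero, not all zero. Then
\begin{equation}\label{form}
\sum_{i<j}k_p(u_{ij})\,|z_i-z_j|^2\le\big(K+m\,k_p(u_*)\big)\sum_i|z_i|^2
\end{equation}
holds with $u_*=1/\sqrt2$. If $m\le N/2$, it holds with $u_*=u_0$, and in that case equality implies $P=P_C$ for some $C$.
\end{theorem}

\begin{proof}
Put $f_p=1-k_p$. The formulas
\begin{align*}
f_1(\sqrt s)&=\phi\Big(\sqrt{\gamma s}+\sqrt{1+(\gamma-1)s}-1\Big),\\
f_2(\sqrt s)&=2\,\phi\left(\sqrt{\frac{\gamma s}{1+(\gamma-1)s}}\right)
\end{align*}
express $f_p(\sqrt s)$ as a Bernstein function of $s$ that vanishes at $0$. Applying (\ref{negative}) to each coordinate of the $z_i$ yields
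\begin{align*}
\sum_{i<j}f_p(u_{ij})|z_i-z_j|^2
&=\sum_i|z_i|^2\sum_jf_p(u_{ij})-\sum_{i,j}f_p(u_{ij})\langle z_i,z_j\rangle\\
&\ge\sum_i|z_i|^2\sum_jf_p(u_{ij}).
\end{align*}
Since $\sum_{i<j}|z_i-z_j|^2=N\sum_i|z_i|^2$, it suffices to prove
\begin{equation}\label{degree}
\sum_jf_p(u_{ij})\ge m\,f_p(u_*)\qquad\text{for every }i .
\end{equation}
For $u_*=1/\sqrt2$ this is Theorem \ref{point}(a).

For $u_*=u_0$, direct calculation gives
\[
\frac{f_1(u)}{\phi(u)}=1+\frac{2(\sqrt\gamma-1)}{1+(\sqrt\gamma-1)u+D(u)},\qquad
\frac{f_2(u)}{\phi(u)}=\frac{2\sqrt\gamma\,(1+u)}{H(u)},
\]
where $H(u)=D(u)+\sqrt\gamma\,u$. The first ratio is nonincreasing on $(0,1]$. So is the second, because $H'(u)\ge\sqrt\gamma\ge H(u)/(1+u)$ there. As $f_p$ is nondecreasing, it follows that
\[
f_p(u)\ge\frac{f_p(u_0)}{\phi(u_0)}\,\phi\big(\min(u,u_0)\big)\qquad(0\le u\le1).
\]
Theorem \ref{point}(b) now gives (\ref{degree}). Equality in (\ref{form}) forces equality in (\ref{row}) at every $i$ with $z_i\ne0$, so $P=P_C$ for some $C$.
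\end{proof}

\section{Sharp connections between reconstruction errors and shrinkages}

I first describe the data sets that turn out to be extremal. Let $P$ be as in Section 2, and put $Q=I-P-\one\one^t/N$, an orthogonal projection of rank $K-1$. Consider
\begin{equation}\label{simplex}
x_i=(\sqrt\gamma\,P+Q)\,e_i/\sqrt2,\qquad i=1,\dots,N .
\end{equation}
This is a regular simplex with unit edges, stretched by $\sqrt\gamma$ along the range of $P$. Its scatter matrix is $(\gamma P+Q)/2$. So the range of $P$ is a leading principal subspace of dimension $m$, and it is the only one if $\gamma>1$. Retaining it gives
\begin{equation}\label{values}
R=\frac{K-1}2,\qquad d_{ij}^{\,p}=(1-u_{ij}^2)\,k_p(u_{ij})\quad(p=1,2).
\end{equation}
When $P=P_C$, the $K$ vertices in $C$ have the same image. I call this data set, with this retained subspace, the \emph{collapsing simplex} with parameter $\gamma$.

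\begin{theorem}\label{main}
Let $1\le m\le N/2$ and $R>0$. Let $\gamma\ge1$ satisfy $\lambda_m\ge\gamma\lambda_{m+1}$; the choice $\gamma=1$ is always allowed. With $u_0=\sqrt{(K+1)/(2K)}$ and the weights (\ref{weights}),
\[
S\le\big(K+m\,k_2(u_0)\big)R,\qquad
M\le\big(K+m\,k_1(u_0)\big)\sqrt{\frac{(K-1)R}2}.
\]
Each inequality is an equality if and only if the data and the retained subspace form, up to a similarity, a collapsing simplex with parameter $\gamma$.
\end{theorem}

\begin{proof}
Since $R>0$, we have $\lambda_{m+1}>0$ and $m\le N-2$. Rescale so that $\lambda_{m+1}=1/2$. Let $G_y$ and $G_z$ be the $N\times N$ Gram matrices of the $y_i$ and of the $z_i$. Their ranges are orthogonal to each other and to $\one$. Their nonzero eigenvalues are, respectively, the retained and the nonzero discarded $\lambda_l$. Let $P$ project onto the range of $G_y$, and define $Q$ and $u_{ij}$ as above. Then
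\begin{equation}\label{gram}
G_y\succeq\tfrac\gamma2P,\qquad G_z\preceq\tfrac12Q .
\end{equation}
Testing on $e_i-e_j$ gives
\begin{equation}\label{ab}
a_{ij}:=|y_i-y_j|\ge\sqrt\gamma\,u_{ij},\qquad
b_{ij}:=|z_i-z_j|\le\sqrt{1-u_{ij}^2}.
\end{equation}
The function $\psi(t)=\sqrt{1+t^2}-t$ is strictly decreasing, and
\begin{equation}\label{psi}
\psi\big(\sqrt\gamma\,u/\sqrt{1-u^2}\big)=\sqrt{k_2(u)}\qquad(0\le u<1).
\end{equation}
If $b_{ij}=0$ then $d_{ij}=0$. Otherwise $d_{ij}=b_{ij}\,\psi(a_{ij}/b_{ij})$. In both cases we get the following refinement of (\ref{source}):
\begin{equation}\label{pair}
d_{ij}\le\sqrt{k_2(u_{ij})}\;b_{ij}\le\sqrt{k_2(u_{ij})}\;(r_i+r_j).
\end{equation}
Squaring the first inequality, summing and applying Theorem \ref{kernel} proves the bound on $S$.

Since $\sqrt{k_2(u)}=k_1(u)\sqrt{1-u^2}$, Cauchy--Schwarz gives
\[
M^2\le\Big(\sum_{i<j}k_1(u_{ij})\,b_{ij}^2\Big)\Big(\sum_{i<j}k_1(u_{ij})(1-u_{ij}^2)\Big).
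\]
In the first factor, apply Theorem \ref{kernel} to the $z_i$. In the second, apply it to the vectors $Qe_i/\sqrt2$. Their squared distances are $1-u_{ij}^2$, and their squared norms sum to $(K-1)/2$. This proves the bound on $M$.

In the collapsing simplex, $\binom K2$ pairs have $u_{ij}=0$, another $mK$ pairs have $u_{ij}=u_0$, and the rest have $u_{ij}=1$. As $1-u_0^2=(K-1)/(2K)$, formula (\ref{values}) gives
\[
\sum_{i<j}d_{ij}^{\,p}=\frac{K-1}2\big(K+m\,k_p(u_0)\big)\qquad(p=1,2).
\]
So both bounds are attained.

Conversely, suppose that either bound is attained. Then $P=P_C$ by Theorem \ref{kernel}, and the first inequality in (\ref{pair}) is an equality for every pair. Now $Q$ is supported on $C\times C$, with entries $\delta_{ii'}-1/K$ there. Thus $z_j=0$ for $j\notin C$. Take $i\in C$ with $z_i\ne0$, and any $j\notin C$. Then $u_{ij}=u_0\in(0,1)$ and $b_{ij}>0$, so equality in (\ref{pair}) forces equality in both parts of (\ref{ab}). In particular,
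\[
|z_i|^2=1-u_0^2=Q_{ii}/2 .
\]
The positive semidefinite matrix $Q/2-G_z$ thus has a zero $i$-th diagonal entry, and hence a zero $i$-th row. It follows that $\langle z_i,z_{i'}\rangle=-1/(2K)$ for every other $i'\in C$. So all these $z_{i'}$ are nonzero, the argument applies to each of them, and $G_z=Q/2$.

Finally, equality in the first part of (\ref{ab}) shows that the positive semidefinite matrix $G_y-\gamma P/2$ annihilates $e_i-e_j$ for all $i\in C$ and $j\notin C$. It also annihilates $\one$. These vectors span $\mathbb R^N$, so $G_y=\gamma P/2$. The two Gram matrices are therefore those of the collapsing simplex.
\end{proof}

In words, the retained components must keep at least $m+1$ points apart. The worst data set spends them on $m$ isolated points and lets all the others merge. Letting $\gamma$ decrease to $1$ shows that the constants in the Introduction remain optimal if one requires $\lambda_m>\lambda_{m+1}$.

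The next theorem removes the restriction on $m$. It also treats the error $\sum_ir_i$ that arises from (\ref{source}).

\begin{theorem}\label{all}
Let $m\ge1$, $R>0$, $\gamma\ge1$ and $\lambda_m\ge\gamma\lambda_{m+1}$. Put $\beta=\sqrt{\gamma+1}-\sqrt\gamma$. Then
\[
S\le(K+m\beta^2)R,\qquad
M\le(K+\sqrt2\,m\beta)\sqrt{\frac{(K-1)R}2},
\]
\[
M\le(K-1+m\beta)\sum_ir_i .
\]
For all $N$, $m$ and $\gamma$, neither $K+m\beta^2$ nor $K+\sqrt2\,m\beta$ can be lowered by $2$. The third constant is optimal up to a factor $1+o(1)$ as $K\to\infty$.
\end{theorem}

\begin{proof}
We have $k_1(1/\sqrt2)=\sqrt2\,\beta$ and $k_2(1/\sqrt2)=\beta^2$. So the first two bounds follow from the preceding proof, using $u_*=1/\sqrt2$ in Theorem \ref{kernel}.

For the third, note that $u/\sqrt{1-u^2}\ge2u^2$. The function $\psi$ is convex and decreasing, with $\psi(0)=1$ and $\psi(\sqrt\gamma)=\beta$. By (\ref{psi}) and continuity,
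\[
\sqrt{k_2(u)}\le1-(1-\beta)\min(2u^2,1)\qquad(0\le u\le1).
\]
Theorem \ref{point}(a), with $h(s)=\min(2s,1)$, then gives
\[
\sum_{j\ne i}\sqrt{k_2(u_{ij})}\le N-1-(1-\beta)m=K-1+m\beta .
\]
Summing (\ref{pair}) proves the third bound.

For sharpness, use (\ref{simplex}) with $P$ projecting onto the vectors of sum zero supported on a fixed set of $m+1$ indices. Then $\binom{K-1}2$ pairs have $u_{ij}=0$, and $(m+1)(K-1)$ pairs have $u_{ij}^2=m/(2m+2)<1/2$. By (\ref{values}),
\[
\sum_{i<j}d_{ij}^{\,p}\ge\frac{K-1}2\Big(K-2+(m+1)\,k_p(1/\sqrt2)\Big)\qquad(p=1,2).
\]
So the first two constants cannot be lowered by $2$.

For the third constant, take $P=P_C$ and a set $B\subset C$ of size $q=\lfloor\sqrt K\rfloor$. In (\ref{simplex}), replace $Q$ by the projection onto the vectors of sum zero that are supported on $C$ and constant on $C\setminus B$. Then $2r_i^2$ equals $1-1/K$ on $B$, equals $q/(K(K-q))$ on $C\setminus B$, and vanishes elsewhere. Hence $\sqrt2\sum_ir_i\le q+\sqrt q$.

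A pair joining $B$ to $C\setminus B$ shrinks by at least $1/\sqrt2$. A pair joining $B$ to the complement of $C$ shrinks by $(1-u_0^2)k_1(u_0)=(1-o(1))\beta/\sqrt2$. Therefore $M/\sum_ir_i\ge(1-o(1))(K+m\beta)$.
\end{proof}

The first example in this proof shows that Theorem \ref{main} needs some restriction on $m$. Indeed $k_p(1/\sqrt2)>k_p(u_0)$, so for fixed $K$ and large $m$ the example exceeds the constants of that theorem.

Motivated by (\ref{source}), Ibraheem \cite{ibr} reported a strong empirical correlation between reconstruction error and shrinkage. One can ask how much correlation is guaranteed, and I formalize the question as follows. Suppose that $n\ge2$ and $\lambda_n>0$. Let $R_m$, $M_m$ and $S_m$ be the values of $R$, $M$ and $S$ when $m$ components are kept. Take $m$ uniformly distributed on $\{0,\dots,n\}$, and use Pearson correlation.

\begin{theorem}\label{correlation}
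Every such data set satisfies
\[
\corr(R_m,M_m)\ge\frac1n,\qquad
\corr(R_m,S_m)\ge\frac12\,(4n+4)^{-1/6}.
\]
The first bound is the infimum over all data sets. The second is optimal up to an absolute constant factor.
\end{theorem}

\begin{proof}
The first bound is a known fact about similarly ordered sequences; here is the argument. For $0\le k<n$, let $\chi_k$ be the indicator of $m\le k$. For $k\le l$,
\[
\corr(\chi_k,\chi_l)=\sqrt{\frac{(k+1)(n-l)}{(l+1)(n-k)}}\ge\frac1n .
\]
The three sequences $R_m$, $M_m$, $S_m$ are nonincreasing and end at $0$, so each is a nonnegative combination of the $\chi_k$. Bilinearity of covariance and subadditivity of standard deviation give the first bound.

To approach it, take the points $\pm Le_1,\pm e_2,\dots,\pm e_{n-1}$ in $\mathbb R^n$, with $L>1$, and add $q$ copies of each of $\pm e_n/(2\sqrt q)$. The scatter matrix is $\operatorname{diag}(2L^2,2,\dots,2,\frac12)$. For fixed $L$ and $n$, we have $M_m=q^{3/2}+O(q)$ for every $m<n$. Letting $q\to\infty$ and then $L\to\infty$, the correlation tends to $\corr(\chi_0,\chi_{n-1})=1/n$.

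For the second bound, put $\tau_m=R_m/R_0$, $\sigma_m=S_m/(NR_0)$ and $v=\Cov(\tau,\sigma)$. Both sequences run from $1$ to $0$, so $\Var\sigma\ge1/(2n+2)$. Also $\sigma\le\tau$ by (\ref{classical}).

Let $a^{(m)}$ and $d^{(m)}$ be the vectors of projected distances and of shrinkages at level $m$. Then $|a^{(m)}|^2=NR_0(1-\tau_m)$. For $k<l$ we have $d^{(k)}=d^{(l)}+(a^{(l)}-a^{(k)})$, and both summands have nonnegative entries. Consequently
\[
\sigma_k-\sigma_l\ge\frac{|a^{(l)}-a^{(k)}|^2}{NR_0}
\ge\big(\sqrt{1-\tau_l}-\sqrt{1-\tau_k}\big)^2\ge\tfrac14(\tau_k-\tau_l)^2 .
\]
Averaging over independent uniform $k$ and $l$ gives
\[
v=\tfrac12\,\mathbb E(\tau_k-\tau_l)(\sigma_k-\sigma_l)
\ge\tfrac18\,\mathbb E|\tau_k-\tau_l|^3\ge\tfrac18(2\Var\tau)^{3/2}.
\]
Thus $\Var\tau\le2v^{2/3}$.

Next, $\tau$ is convex because the eigenvalues are nonincreasing. As $\tau_n=0$, the average of $\tau_{k+1},\dots,\tau_n$ is at most $\tau_k/2$. So for $i\le k$,
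\[
\sum_{j>k}(\tau_i-\tau_j)\ge\tfrac12(n-k)\tau_i\ge\tfrac12\sum_{j>k}(\sigma_i-\sigma_j).
\]
Summing over $i\le k$ gives $\Cov(\chi_k,\tau)\ge\frac12\Cov(\chi_k,\sigma)$. Since $\sigma$ is a nonnegative combination of the $\chi_k$, we get $\Var\sigma\le2v$. In particular $v\ge1/(4n+4)$, and
\[
\corr(\tau,\sigma)\ge\frac{v}{\sqrt{2v^{2/3}\cdot2v}}=\tfrac12v^{1/6}\ge\tfrac12(4n+4)^{-1/6}.
\]

For the matching example, let $n$ be large and $\varepsilon=n^{-1/3}$. Take all points $(Y,Z)$ with $Y\in\{1/n,2/n,\dots,1\}^3$ and $Z\in\{\pm\sqrt\varepsilon\,e_l:1\le l\le n-3\}$. The total variance has order $1$, and the three leading components span the $Y$-space. For $m\ge3$, therefore, $\tau_m$ decreases linearly from a value of order $\varepsilon$ to $0$. So $\Var\tau$ is at least a constant times $\varepsilon^2$.

For $m\ge3$, the discarded part of a difference has length at most $2\sqrt\varepsilon$. A pair thus shrinks by at most $2\sqrt\varepsilon$ if $Y=Y'$, and by at most $2\varepsilon/|Y-Y'|$ otherwise. For a random pair, $\mathbb P(Y=Y')=n^{-3}$ and
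\[
\mathbb E\big[|Y-Y'|^{-2};\,Y\ne Y'\big]\le\frac1n\sum_{w\in\mathbb Z^3,\ 0<|w|_\infty<n}|w|^{-2}=O(1).
\]
Hence $\sigma_m=O(\varepsilon^2)$ for $m\ge3$, and $v\le\mathbb E(\tau\sigma)=O(1/n+\varepsilon^3)=O(1/n)$. Together with $\Var\sigma\ge1/(2n+2)$, this gives a correlation of $O(n^{-1/2}/\varepsilon)=O(n^{-1/6})$.
\end{proof}

\section{Conclusion}

The bound $d_{ij}\le r_i+r_j$ has been refined to (\ref{pair}), and three results have been proved for whole data sets. 1). When $m\le N/2$, the largest total shrinkage and the largest raw stress allowed by a given reconstruction error and spectral gap are known exactly, and only the collapsing simplex attains them. 2). For larger $m$, the best constants are known to within an additive $2$; I have not determined their exact values. 3). The correlation between reconstruction error and shrinkage across truncation levels is always positive, but it need not be strong. Its infimum is $1/n$ for the total shrinkage and has order $n^{-1/6}$ for the raw stress.

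\end{document}
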